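# A Short Finite-Time Analysis of Federated Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article gives a short, self-contained proof of the finite-time error bound of Zeng, Lin, Yang, and Liu for federated temporal difference (TD) learning. Fixed and time-varying step-sizes are treated together. The proof uses no Gronwall inequality, no induction on the size of the iterates, no Poisson equation, and no single-agent error bound from the literature. The printed theorem leaves two constants undefined. Under their natural reading it omits a dependence on the limit point, and a two-state example shows that it then fails. We prove the theorem with this dependence restored and with the original step-size conditions, and we recover the printed inequalities as consequences.

**Index Terms**—Multi-agent reinforcement learning, TD learning, federated learning, finite-time analysis

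## 1 Introduction

Policy evaluation is a basic task in reinforcement learning, and TD learning [2] is a standard method for it. In the federated TD(λ) algorithm of [1], several workers observe one trajectory, keep their costs to themselves, and exchange parameters through a master agent. The main convergence result of that paper, [1, Theorem 2], bounds the workers' mean-square error at every time after an initial period.

The proof in [1] has five lemmas. Three control the disagreement among the workers. The other two control the workers' average by quoting two theorems of Srikant and Ying [3], which contain the main difficulty: the noise is Markovian and grows with the unprojected iterate. In this paper we prove both parts directly.

Our contributions are the following.

- We prove the drift inequality for the average with one pathwise estimate and one conditional expectation. The discretization error and the Markovian bias are kept together as a single remainder, which is measured against the largest iterate in a mixing window.
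- We replace the three disagreement lemmas by one identity.
- We obtain both parts of [1, Theorem 2] from the same calculation, with smaller constants. Mean-square convergence [1, Theorem 1] follows too.
- We show by example that the noise constant in the printed statement needs a correction.

Section 2 reviews earlier proofs, and Section 3 sets up the problem. Section 4 states and proves the theorems. Section 5 contains the example, which the proofs do not use, and Section 6 concludes. We do not treat the separate privacy and utility results of [1].

## 2 Related Works

[4] proves convergence of TD(λ) with linear function approximation, and [5] gives finite-time bounds under Markovian sampling for a projected algorithm. [3] removes the projection by using a quadratic Lyapunov function and conditioning one mixing time into the past, a device that goes back to [6]. We take both ideas from [3], which is the closest work to ours. Its drift inequality rests on three preliminary lemmas: Gronwall-type comparisons of iterates, a bound on the second-order term, and a bound on the bias. Diminishing step-sizes are handled in a further appendix.

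The simplest alternative we know is [7]. It splits the bias into four terms, proves by induction that the iterates are bounded in mean square, and then returns to the recursion to obtain the rate. It treats a constant step-size, and its limiting bound grows with the initial error, so it does not give the theorem considered here. [8] surveys Lyapunov methods, and [9] handles Markovian noise through the Poisson equation. [10] gives an elementary analysis for martingale noise using auxiliary iterates and an induction. In contrast, our drift inequality needs only one two-line preliminary estimate. That estimate bounds a trajectory by its own maximum and absorbs the small term, a familiar step in the local theory of differential equations.

For several agents, [11] treats doubly stochastic weights and [12] treats general stochastic weights. Following [1] and [11], we separate the average from the disagreement and split a geometric sum at its midpoint. The network contraction estimates of those papers are unnecessary when there is a master agent. The bounds in [3], [7], and [11] all depend on the norm of the limit point, in agreement with our correction.

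## 3 Problem Formulation

A fixed policy generates a Markov chain $s_t$ on a finite state space, with transition matrix $P=[p_{ss'}]$. There are $N$ workers, with weights $c^i>0$ that sum to one. Write $c_{\min}=\min_i c^i$. At time $t$, worker $i$ receives a cost $r_t^i$ whose mean, given the past and $s_{t+1}$, is $R^i(s_t,s_{t+1})$.

The discount factor is $\gamma\in(0,1)$. The workers approximate their weighted discounted cost from state $s$ by $\phi(s)^\top\theta$, where $\phi(s),\theta\in\mathbb R^K$. The matrix $\Phi$ has rows $\phi(s)^\top$.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The $\sigma$-field $\mathcal F_t$ is generated by $s_0,\dots,s_{t+1}$ and the costs up to time $t$.

## 4 Federated TD(λ)

Fix $\lambda\in[0,1]$ and put

$$z_t=\sum_{k=0}^t(\gamma\lambda)^{t-k}\phi(s_k),\qquad A_t=z_t\big(\gamma\phi(s_{t+1})-\phi(s_t)\big)^\top,\qquad b_t^i=r_t^iz_t,\qquad b_t=\sum_i c^ib_t^i .$$

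From arbitrary deterministic vectors $\theta_0^i$, the algorithm of [1] runs

$$\bar\theta_t=\sum_j c^j\theta_t^j,\qquad \theta_{t+1}^i=\bar\theta_t+\alpha_t\,(A_t\theta_t^i+b_t^i). \tag{1}$$

The assumptions are those of [1]. As in the proofs there, the first applies to the realized costs.

**Assumption 1.** *There is $R>0$ with $|r_t^i|\le R$ for all $i$ and $t$.*

**Assumption 2.** *$\Phi$ has full column rank, and $\|\phi(s)\|^2\le(1-\gamma\lambda)/(1+\gamma)$ for all $s$.*

**Assumption 3.** *$P$ is irreducible and aperiodic.*

**Assumption 4.** *The step-sizes are positive and non-increasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.*

Since $\|z_t\|\le\max_s\|\phi(s)\|/(1-\gamma\lambda)$, Assumptions 1 and 2 give

$$\|A_t\|\le1,\qquad \|b_t^i\|\le B:=\frac{R}{1-\gamma\lambda}. \tag{2}$$

Let $D$ be the diagonal matrix of the stationary distribution, and let $r(s)=\sum_{i,s'}c^ip_{ss'}R^i(s,s')$. The limiting means of $A_t$ and $b_t$ are

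$$A=\Phi^\top D(U-I)\Phi,\qquad b=\Phi^\top D\sum_{k\ge0}(\gamma\lambda P)^kr,\qquad\text{where } U=(1-\lambda)\sum_{k\ge0}\lambda^k(\gamma P)^{k+1}.$$

The theorem of [1] is stated in terms of the geometric mixing time (see [6, Lemma 6.7]), which we round up to an integer. Thus $\tau(\varepsilon)=\lceil H\log(1/\varepsilon)\rceil$, where $H>0$ is such that, for $0<\varepsilon\le1/4$ and $t\ge\tau(\varepsilon)$,

$$\big\|\mathbb E[A_t-A\mid\mathcal F_{t-\tau(\varepsilon)}]\big\|\le\varepsilon,\qquad \big\|\mathbb E[b_t-b\mid\mathcal F_{t-\tau(\varepsilon)}]\big\|\le\varepsilon. \tag{3}$$

**Assumption 5.** *There are $T_1,\Psi_6>0$ such that $t\ge\tau(\alpha_t)$ and $\alpha_{t-\tau(\alpha_t)}\le\Psi_6\alpha_t$ whenever $t\ge T_1$.*

### 4.1 Asymptotic Analysis

By Jensen's inequality, $P$ is nonexpansive in the $D$-weighted norm, so $U$ has norm at most $\gamma$ there. Hence $x^\top Ax<0$ for $x\ne0$, as in [4]. Let $\theta^*$ be the solution of $A\theta^*+b=0$.

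**Theorem 1.** *Under Assumptions 1–4, $\mathbb E\|\theta_t^i-\theta^*\|^2\to0$ for every worker $i$.*

The proof is at the end of Section 4.2.

### 4.2 Finite-Time Analysis

The symmetric positive definite matrix $Q=\int_0^\infty e^{uA^\top}e^{uA}\,du$ satisfies

$$A^\top Q+QA=-I. \tag{4}$$

Let $\sigma_{\min}$ and $\sigma_{\max}$ be its extreme eigenvalues. These symbols are not defined in [1], but this is the meaning of the corresponding constants in the results it quotes from [3]. A unit eigenvector $v$ for $\sigma_{\min}$ gives $1=-2\sigma_{\min}v^\top Av$. As $\|A\|\le1$, it follows that $\sigma_{\max}\ge\sigma_{\min}\ge1/2$.

Define the error of the average and the disagreement by

$$x_t=\bar\theta_t-\theta^*,\qquad \Delta_t=\sum_ic^i\|\theta_t^i-\bar\theta_t\|^2 .$$

The quantity to be bounded is

$$\mathcal E_t:=\sum_ic^i\,\mathbb E\|\theta_t^i-\theta^*\|^2=\mathbb E\Delta_t+\mathbb E\|x_t\|^2. \tag{5}$$

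Averaging (1) gives

$$x_{t+1}=x_t+\alpha_tg_t(x_t),\qquad g_t(x)=A_tx+w_t,\qquad w_t=A_t\theta^*+b_t. \tag{6}$$

Let $M\ge B$ be any constant such that, for all $t$ in the first inequality and for $\varepsilon,t$ as in (3) in the second,

$$\|w_t\|\le M,\qquad\big\|\mathbb E[w_t\mid\mathcal F_{t-\tau(\varepsilon)}]\big\|\le\varepsilon(1+M). \tag{7}$$

This is not an extra assumption. By (2), (3), and $w_t=(A_t-A)\theta^*+(b_t-b)$, the value $M=B+\|\theta^*\|$ always qualifies.

**Theorem 2.** *Put $L=(1+\lambda)/(1-\gamma\lambda)$, $G=2B\sqrt{NK}$, $e_1=1+L^2+G$, $e_2=L(L+G)$, and*

$$\begin{aligned}
\beta&=1-c_{\min}^2/2+\alpha e_1+\alpha^2e_2, &\Psi_1&=\Big(\sqrt{e_1^2+2c_{\min}^2e_2}-e_1\Big)\big/(2e_2),\\
\Psi_2&=\alpha^2G^2+\alpha G(1+\alpha L), &\Psi_3&=62\,\sigma_{\max}(1+B),\\
\Psi_4&=55\,\sigma_{\max}(1+M)^3, &\Psi_5&=\alpha_0G^2+G(1+\alpha_0L),\\
a_t&=1-0.9\,\alpha_t/\sigma_{\max}, &d_t&=\alpha_t^2\,\tau(\alpha_t).
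\end{aligned}$$

*(1) Suppose that Assumptions 1–3 hold and $\alpha_t\equiv\alpha$, where*

$$0<\alpha<\min\Big\{\frac1{4\tau(\alpha)},\ \frac{0.05}{\Psi_3\tau(\alpha)+\sigma_{\min}},\ \Psi_1\Big\}.$$

*Then, for $t\ge\tau(\alpha)$,*

$$\mathcal E_t\le2\beta^t\Delta_0+\frac{2\Psi_2}{1-\beta}+\frac{2\Psi_4\sigma_{\max}}{0.9\,\sigma_{\min}}\alpha\tau(\alpha)+2\frac{\sigma_{\max}}{\sigma_{\min}}\Big(1-\frac{0.9\alpha}{\sigma_{\max}}\Big)^{t-\tau(\alpha)}\big(1.5\|x_0\|+0.5M\big)^2 .$$

*(2) Suppose that Assumptions 1–5 hold, and evaluate $\beta$ at any $\alpha\in(0,\Psi_1)$. Let $T^*\ge T_1$ be an integer with*

$$T^*\alpha_0\le\tfrac14,\qquad\Psi_3\Psi_6\alpha_{T^*}\tau(\alpha_{T^*})+\sigma_{\max}\alpha_{T^*}\le0.05,\qquad\alpha_{T^*}\le\Psi_1 .$$

*Then, for $t\ge T^*$,*

$$\begin{aligned}
\mathcal E_t\le{}&2\beta^{t-T^*}\mathbb E\Delta_{T^*}+\frac{\Psi_5}{1-\beta}\Big(\alpha_0\beta^{\frac{t-1}2}+\alpha_{\lceil\frac{t-1}2\rceil}\Big)+2\frac{\sigma_{\max}}{\sigma_{\min}}\big(1.5\|x_0\|+0.5M\big)^2\prod_{k=T^*}^{t-1}a_k\\
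&+4\big(\Psi_4\Psi_6+\sigma_{\max}B^2\big)\sum_{k=T^*}^{t-1}d_k\prod_{l=k+1}^{t-1}a_l .
\end{aligned}$$

**Remark 1.** Apart from the expectation on the random variable $\Delta_{T^*}$, these bounds differ from those printed in [1] in only one respect: [1] has $B$ where we have $M$. The two versions are related as follows.

- The proof in [1] applies [3] to (6) with noise bound $B$. This presupposes that $\|w_t\|\le B$ and that the conditional mean in (7) has norm at most $\varepsilon$. Whenever that is so, $M=B$ qualifies and Theorem 2 gives the printed bounds.
- In general, both printed bounds are false when $\sigma_{\min}$ and $\sigma_{\max}$ are the eigenvalues of $Q$. Section 5 shows this.
- The printed bounds hold for every instance if the undefined symbol $\sigma_{\max}$ in [1] is instead read as $(M/B)^3$ times the largest eigenvalue of $Q$. This reading only tightens the step-size conditions. Since $1+M\le(M/B)(1+B)$, it also makes each printed term at least as large as the corresponding term above.

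The proof uses three lemmas. The first two hold on every sample path.

**Lemma 1.** *For all $t\ge0$, $\ \Delta_{t+1}\le2\alpha_t^2(\Delta_t+B^2)$.*

*Proof.* The term $\bar\theta_t$ in (1) is the same for all workers, so it cancels:

$$\theta_{t+1}^i-\bar\theta_{t+1}=\alpha_t\big(A_t(\theta_t^i-\bar\theta_t)+b_t^i-b_t\big).$$

Take squared norms and average, using (2) and $\sum_ic^i\|b_t^i-b_t\|^2\le\sum_ic^i\|b_t^i\|^2\le B^2$. □

**Lemma 2.** *Suppose that $\alpha_m+\dots+\alpha_{n-1}\le\eta<1$, and let $\rho=M+\max_{m\le k\le n}\|x_k\|$. For all $j,k\in\{m,\dots,n\}$,*

$$\|g_k(x_k)\|\le\rho,\qquad\|x_j-x_k\|\le\eta\rho,\qquad\rho\le\frac{\|x_k\|+M}{1-\eta}.$$

*Proof.* The first bound follows from (2) and (7), and summing (6) gives the second. Choosing $j$ to attain the maximum gives $\rho\le M+\|x_k\|+\eta\rho$, which is the third. □

**Lemma 3.** *Let $V(x)=x^\top Qx$. Suppose that $t\ge\tau=\tau(\varepsilon)$ and*

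$$\max\{\varepsilon,\ \alpha_{t-\tau+1}+\dots+\alpha_t\}\le\eta\le\frac1{210\,\sigma_{\max}} .$$

*Then*

$$\mathbb EV(x_{t+1})\le a_t\,\mathbb EV(x_t)+21\,\sigma_{\max}(1+M)^2\alpha_t\eta .$$

*Proof.* Write $\sigma=\sigma_{\max}$ and $F(u,v)=(u+v)^\top Qg_t(v)+\|v\|^2$. Because $Q$ is symmetric,

$$V(x_{t+1})-V(x_t)=-\alpha_t\|x_t\|^2+\alpha_tF(x_{t+1},x_t). \tag{8}$$

Apply Lemma 2 with $m=t-\tau+1$ and $n=t+1$, and put $y=x_m$. Since $\sigma\ge1/2$,

$$\begin{aligned}
F(x_{t+1},x_t)-F(y,y)&=(x_{t+1}+x_t-2y)^\top Qg_t(x_t)+2y^\top QA_t(x_t-y)+(x_t+y)^\top(x_t-y)\\
&\le(2\sigma+2\sigma+2)\,\eta\rho^2\le8\sigma\eta\rho^2 .
\end{aligned}$$

By (4), $F(y,y)=2y^\top Q\big((A_t-A)y+w_t\big)$. The vector $y$ is $\mathcal F_{t-\tau}$-measurable, so (3) and (7) give

$$\mathbb EF(y,y)\le2\sigma\varepsilon\,\mathbb E\big[\|y\|(\|y\|+1+M)\big]\le2\sigma\eta\,\mathbb E(1+\rho)^2 .$$

As $\eta\le1/105$, Lemma 2 also gives $1+\rho\le\frac{105}{104}(\|x_t\|+1+M)$. Therefore

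$$\mathbb EF(x_{t+1},x_t)\le10\sigma\eta\,\mathbb E(1+\rho)^2\le21\sigma\eta\,\big(\mathbb E\|x_t\|^2+(1+M)^2\big).$$

Insert this in (8), and use $21\sigma\eta\le0.1$ and $\|x_t\|^2\ge V(x_t)/\sigma$. □

It remains to iterate Lemmas 1 and 3 and compare constants.

*Proof of Theorem 2.* In case (1), put $T=\tau(\alpha)$ and $\Psi_6=1$. In case (2), put $T=T^*$. In both cases $T\alpha_0\le1/4$, so every $\alpha_t\le1/4$, and Lemma 2 on $\{0,\dots,T\}$ gives $\|x_T\|\le\frac43\|x_0\|+\frac13M$.

*The average.* For $t\ge T$, take $\varepsilon=\alpha_t$ and $\eta=\eta_t:=\Psi_6\alpha_t\tau(\alpha_t)$ in Lemma 3. The sum of step-sizes there lies between $\alpha_t$ and $\tau(\alpha_t)\alpha_{t-\tau(\alpha_t)}\le\eta_t$. The conditions involving $\Psi_3$ give $\sigma_{\max}\eta_T\le1/1240$. On $(0,1/4]$, the function $u(1+H\log(1/u))$ is increasing and lies between $u\tau(u)$ and $2u\tau(u)$, so $\eta_t\le2\eta_T$. Thus Lemma 3 applies at every $t\ge T$, and iterating it yields

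$$\mathbb E\|x_t\|^2\le\frac{\sigma_{\max}}{\sigma_{\min}}\Big[\big(\tfrac43\|x_0\|+\tfrac13M\big)^2\prod_{k=T}^{t-1}a_k+21(1+M)^2\Psi_6\sum_{k=T}^{t-1}d_k\prod_{l=k+1}^{t-1}a_l\Big]. \tag{9}$$

Note that $21\sigma_{\max}(1+M)^2\le\Psi_4$. In case (1), the sum in (9) is at most $\sigma_{\max}\alpha\tau(\alpha)/0.9$. In case (2), use $1/\sigma_{\min}\le2$. Either way, (9) is at most the last two terms of the claimed bound.

*The disagreement.* The number $\Psi_1$ is the positive value of $\alpha$ at which $\beta=1$, so $2\alpha_t^2\le1/2<\beta<1$. In case (1), Lemma 1 gives $\Delta_{t+1}\le\beta\Delta_t+\Psi_2$, and hence

$$\Delta_t\le\beta^t\Delta_0+\frac{\Psi_2}{1-\beta}.$$

In case (2), it gives $\Delta_{t+1}\le\beta\Delta_t+\Psi_5\alpha_t$. Splitting the resulting sum at $k=(t-1)/2$, we get

$$\Delta_t\le\beta^{t-T}\Delta_T+\Psi_5\sum_{k=T}^{t-1}\beta^{t-1-k}\alpha_k\le\beta^{t-T}\Delta_T+\frac{\Psi_5}{1-\beta}\Big(\alpha_0\beta^{\frac{t-1}2}+\alpha_{\lceil\frac{t-1}2\rceil}\Big).$$

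So $\mathbb E\Delta_t$ is at most the first two terms of the claimed bound, and (5) gives the theorem. □

*Proof of Theorem 1.* Assumption 4 gives $t\alpha_t^2\le\sum_k\alpha_k^2$, so $\alpha_t=O(t^{-1/2})$. Take $\varepsilon=\eta=t^{-1/4}$. The sum of step-sizes in Lemma 3 is then $O(t^{-1/2}\log t)$, so the lemma applies for large $t$. For each $\zeta>0$, it eventually gives

$$\mathbb EV(x_{t+1})-\zeta\le a_t\big(\mathbb EV(x_t)-\zeta\big).$$

Since $\sum_t\alpha_t=\infty$, we obtain $\limsup_t\mathbb EV(x_t)\le\zeta$, and so $\mathbb E\|x_t\|^2\to0$. Lemma 1 and $\alpha_t\to0$ give $\mathbb E\Delta_t\to0$. The claim follows from (5) and $c^i>0$. □

**Remark 2.** The constants $\beta$, $\Psi_1$, $\Psi_2$, and $\Psi_5$ serve only to match the form of [1]. For any fixed step-size $\alpha\le1/4$ with $\sigma_{\max}\alpha\tau(\alpha)\le1/210$, Lemmas 1 and 3 give

$$\limsup_{t\to\infty}\mathcal E_t\le24\,\frac{\sigma_{\max}^2}{\sigma_{\min}}(1+M)^2\alpha\tau(\alpha)+3B^2\alpha^2 .$$

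Neither this condition nor this bound involves $N$, $K$, or $c_{\min}$ explicitly.

## 5 A Two-State Example

We show that $M$ cannot in general be replaced by $B$ in either part of Theorem 2.

*The Environment.* Take $N=K=1$, $\lambda=0$, and all costs equal to $1$, so that $B=1$ and $\Delta_t=0$. Let the states be independent, with $\Pr(s_t=0)=p$ and $\Pr(s_t=1)=1-p$. Put $\gamma=1-p$ and $\phi(s)=s/2$. Assumptions 1–3 hold, and (3) holds with $H=1$ because then $\tau(\varepsilon)\ge2$. We have

$$A_t=\frac{s_t(\gamma s_{t+1}-1)}4,\qquad b_t=\frac{s_t}2,\qquad\theta^*=\frac2{1-\gamma^2},\qquad\sigma_{\min}=\sigma_{\max}=\frac{\theta^*}{\gamma}.$$

Start from $\theta_0=\theta^*$ and let $p\to0$. Then $\theta^*\sim\sigma_{\max}\sim1/p$, while $e_1$, $e_2$, and $\Psi_1$ stay constant.

*Fixed Step-Size.* For small $p$, the value $\alpha=p^2$ meets the conditions of part (1). The bound with $B$ in place of $M$ would give

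$$\limsup_{t\to\infty}\mathbb Ex_t^2=O\big(p\log(1/p)\big). \tag{10}$$

Given $\mathcal F_{t-1}$, the variable $x_{t+1}$ has mean $\big(1-\alpha s_t(1-\gamma^2)/4\big)x_t$ and variance $\alpha^2\gamma^3p\,s_t\theta_t^2/16$. Hence

$$\mathbb Ex_{t+1}^2\ge(1-\alpha p)\,\mathbb Ex_t^2+\frac{\alpha^2\gamma^3p}{16}\,\mathbb E[s_t\theta_t^2].$$

For small $p$, (10) implies $\mathbb Ex_t^2\le1$ for all large $t$. The triangle inequality in $L^2$ then gives $\mathbb E[s_t\theta_t^2]\ge(\sqrt\gamma\,\theta^*-1)^2$. Therefore

$$\liminf_{t\to\infty}\mathbb Ex_t^2\ge\frac{\alpha\gamma^3(\sqrt\gamma\,\theta^*-1)^2}{16}.$$

The right side tends to $1/16$ as $p\to0$, which contradicts (10).

*Time-Varying Step-Size.* Take $\alpha_0=\alpha_1=p^{1/4}$ and $\alpha_t=p^2/t$ for $t\ge2$. Let $T_1=\lceil10\log(1/p)\rceil$. For small $p$ we have $\tau(\alpha_t)\le t/2$ when $t\ge T_1$, and the hypotheses of part (2) hold with $\Psi_6=2$ and $T^*=T_1$. Evaluate $\beta$ at any of the step-sizes. At $t=T^*$, the bound with $B$ in place of $M$ equals $1/2+o(1)$.

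Since $-1/4\le A_t\le0$ and $0\le b_t\le1/2$, the iterates stay nonnegative and rise by at most $\alpha_t/2$ in step $t$. On the event $\{s_1=1,\ s_2=0\}$, which has probability $\gamma p$, we have $A_1=-1/4$ and thus $x_{T^*}\le-\alpha_1\theta^*/4+1/8$. It follows that

$$\mathbb Ex_{T^*}^2\ge\gamma p\,\Big(\frac{p^{1/4}\theta^*}4-\frac18\Big)^2\sim\frac1{16\sqrt p}\to\infty ,$$

so this bound fails as well.

## 6 Conclusion

The finite-time and asymptotic guarantees for federated TD(λ) follow from a cancellation among the workers and one drift inequality for their average. Measuring the whole remainder against the largest iterate in a mixing window makes a separate stability argument unnecessary and covers both kinds of step-size at once. The resulting theorem is that of [1], with a corrected noise constant that the example shows to be needed.
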